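# Adaptive Estimation of Smooth Multivariate Functions with a Spectrum of Unknown Shape

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate, at one point, a function on $\mathbb R^d$ observed in white noise of level $\varepsilon\le e^{-d^3}$. Its Fourier transform is bounded by $\exp(-\|t\|_K^r)$, where $r$ is known and $K$ is an unknown symmetric convex body lying between the balls of radii $1$ and $\lambda$. If $K$ is a linear image of the $\ell_r$-ball, as in the work of Lepski and Levit, and $\lambda$ is polynomial in $d$, adaptation multiplies the squared error by $O(d^2\log d)$.

For general convex bodies this factor is exponential in $d$. For fixed $1<\lambda<\sqrt{9/8}$ it equals $(1+o(1))\lambda^d$ as $d\to\infty$, so no procedure improves on the filter designed for the outer ball. For polynomial $\lambda$ it is at most $2^{d+o(d)}$.

The upper bound comes from an estimator that adapts to an arbitrary finite set $A$ of frequency cells. Its squared error is proportional to the size of the sumset $A+A$, up to logarithmic factors. In fixed dimension, this estimator also attains the exact minimax exponent for subadditive Fourier weights whose level sets have stretched exponential growth.

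*AMS subject classifications.* Primary 62G05, 62C20; secondary 52A23, 11B30.
*Key words:* adaptive estimation, spectral majorants, convex bodies, additive energy, random Cantor sets.

## 1 Introduction

Consider the problem of recovering the value $f(x)$ from the observation

$$dV(y)=f(y)\,dy+\varepsilon\,dW(y),\qquad y\in\mathbb R^d. \tag{1.1}$$

Suppose that $|\hat f|$ lies below a known, exponentially decreasing envelope. The minimax squared error is then of order $\varepsilon^2S$, where $S$ measures the *spectrum*, the set on which the envelope exceeds $\varepsilon$. When the envelope is unknown there is a price to pay. For one-dimensional smoothness scales it is logarithmic; see Lepski [13], Brown and Low [3], and Lepski and Levit [14].

Lepski and Levit [15] studied envelopes proportional to $\exp(-\sum_i|(\Gamma t)_i|^{r_i})$, with unknown exponents and an unknown matrix $\Gamma$. They introduced spectral majorants to compare filters whose spectra are not nested. For fixed $d$ and the loss $|\cdot|^p$, they arrived at the price $(p+2(d-1))\log S$. Later work covers exact constants for other multivariate scales (Klemelä and Tsybakov [12]), general selection rules (Goldenshluger and Lepski [8]), and the logarithmic cost of an unknown orientation (Serdyukova [17]).

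The dimension enters the constant of [15] only linearly, and each spectrum there is described by about $d^2$ numbers. We ask whether the price stays moderate when this parametric form is replaced by a geometric assumption. The natural one is convexity, which holds in [15] whenever all $r_i\ge1$.

The answer is negative. Take convex spectra that contain a given ball, extend at most six percent beyond it, and have asymptotically the same volume as that ball. We prove that, as $d\to\infty$ with $\varepsilon\le e^{-d^3}$, the price of adaptation among them is $(1+o(1))\,1.06^d$. This is exactly the cost of filtering with the larger ball and not adapting at all. We know of no earlier lower bound of this kind.

We then show what limits the price. General results on unions of convex classes (Cai and Low [4], Juditsky and Nemirovski [11]) lose the logarithm of the number of classes. For an arbitrary unknown set $A$ of frequency cells, the theory of sparse vectors gives a squared error proportional to $(\#A)^2$, up to a logarithm; see [4] and Collier, Comminges and Tsybakov [5]. Theorem 5.1 replaces $(\#A)^2$ by $\#(A+A)$, at the cost of a higher power of the logarithm, with no assumption on the shape of $A$.

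The price is therefore controlled by the doubling constant of the spectrum, which is $2^d$ for a convex body. For convex bodies a gap remains between the bases $\sqrt{9/8}$ and $2$. For $r$-convex bodies with $r<1$ we obtain the bases $2^{1/r-1}$ and $2^{1/r}$. For a scale of subadditive weights in fixed dimension, the two exponents coincide.

Section 2 fixes the notation, and Section 3 treats a known spectrum. The scales and the price are defined in Section 4. Section 5 contains the adaptive procedure, and Section 6 the lower bounds.

## 2 The model

**Observations in the frequency domain.** By translation we take $x=0$. Let $\hat f(t)=\int e^{it\cdot y}f(y)\,dy$, and let $\mu$ be Lebesgue measure divided by $(2\pi)^d$. The Hartley transform $g=\operatorname{Re}\hat f+\operatorname{Im}\hat f$ maps real $\mathbf L_2(dy)$ isometrically onto real $\mathbf L_2(\mu)$. Thus (1.1) is equivalent to observing

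$$Y(w)=\int wg\,d\mu+\varepsilon Z(w),\qquad w\in \mathbf L_2(\mu), \tag{2.1}$$

where $Z$ is centered Gaussian with $\mathbf EZ(w)Z(w')=\int ww'\,d\mu$.

All functions $f$ below are continuous and square integrable, with integrable $\hat f$. Then $f(0)=\int g\,d\mu$ and $|g|\le\sqrt2|\hat f|$. If $g$ is even, then $\hat f=g$.

A *filter* is a measurable function $w:\mathbb R^d\to[0,1]$ with bounded support. Indicators of centered parallelepipeds give the sinc estimators of [15].

Fix $p\ge1$, write $\|X\|_p=(\mathbf E|X|^p)^{1/p}$, and let $\xi$ be standard normal. The minimax risk of a class $\mathcal F$ is

$$\mathcal R_\varepsilon(\mathcal F)=\inf_{\tilde f}\sup_{f\in\mathcal F}\|\tilde f-f(0)\|_p^2 .$$

**Bodies and classes.** Fix $r>0$ and put $\bar r=\min(r,1)$. A *body* is a compact symmetric neighborhood $K$ of the origin such that

$$aK+bK\subset K\qquad\text{whenever } a,b\ge0,\quad a^{\bar r}+b^{\bar r}\le1 .$$

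Its gauge $\|\cdot\|_K$ has a subadditive $\bar r$-th power. For $r\ge1$ the bodies are the symmetric convex bodies. For $r<1$ they are called $r$-convex, and they include the convex ones. Define

$$\mathcal A_K=\{f:\ |\hat f(t)|\le\exp(-\|t\|_K^r)\},\qquad L=\log\frac1\varepsilon,\qquad S_K=L^{d/r}\mu(K).$$

Linear images of the $\ell_r$-ball give the classes of [15] with equal exponents, up to a constant factor in the envelope.

Let $\mathbf B$ be the Euclidean unit ball, and let $\mathcal K(\lambda)$ be the set of bodies with $\mathbf B\subset K\subset\lambda\mathbf B$. Every statement about $\mathcal K(\lambda)$ assumes that, for a fixed $c_0$,

$$d\ge2,\qquad 1\le\lambda\le d^{c_0},\qquad L\ge d^3. \tag{2.2}$$

Constants $C$ may depend on $p,r,c_0$, but not on $d$ or $\varepsilon$.

## 3 Minimax estimation for a known body

Put $s_\pm=(L\pm\sqrt L)^{1/r}$. As $\varepsilon\to0$, uniformly under (2.2) and over $K\in\mathcal K(\lambda)$,

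$$\mu(s_\pm K)=(1+o(1))S_K,\qquad |\log S_K|\le Cd\log L=o(\sqrt L). \tag{3.1}$$

For $M\ge2a$ one has $a\int_M^\infty y^{a-1}e^{-y}dy\le M^ae^{-M}$. With $a=d/r$ and $M=L+\sqrt L$ this gives

$$\int_{(s_+K)^c}e^{-\|t\|_K^r}\,d\mu\le\mu(s_+K)\,\varepsilon e^{-\sqrt L}=o(\varepsilon S_K^{1/2}). \tag{3.2}$$

We also use the classical bound for estimating $\theta$ from one $\mathcal N(\theta,1)$ observation, with randomization allowed [10]:

$$\lim_{a\to\infty}\lim_{\theta_0\to\infty}\inf_{\tilde\theta}\sup_{|\theta|\le\theta_0}\mathbf E_\theta\min(|\tilde\theta-\theta|,a)^p=\mathbf E|\xi|^p. \tag{3.3}$$

**Theorem 3.1.** *As $\varepsilon\to0$, uniformly under (2.2) and over $K\in\mathcal K(\lambda)$,*

$$\mathcal R_\varepsilon(\mathcal A_K)=(1+o(1))\,\|\xi\|_p^2\,\varepsilon^2S_K .$$

**Proof.** The argument is standard. By (3.1) and (3.2), the estimator $Y(\mathbf 1_{s_+K})$ attains the bound.

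Conversely, let $v=\mu(s_-K)$ and $g_\theta=\theta\varepsilon v^{-1/2}\mathbf 1_{s_-K}$. The envelope is at least $\varepsilon e^{\sqrt L}$ on $s_-K$. Hence, by (3.1), the corresponding $f_\theta$ belongs to $\mathcal A_K$ for $|\theta|\le\theta_0$ and small $\varepsilon$. This family has a sufficient statistic with law $\mathcal N(\theta,1)$, and $f_\theta(0)=\theta\varepsilon v^{1/2}$. Apply (3.3). $\square$

**Remark 3.1.** For $d>1$ this normalization corrects that of [15]. Formula (3.11) there integrates the envelope over the set where *all* coordinates exceed their cut-offs, whereas the filter discards the set where *at least one* does. The resulting $S$ measures a box inscribed in the spectrum. For $r=1$ it is asymptotically $d!\,d^{-d}S_K$. Our comparisons with [15] use $S_K$.

## 4 Functional scales and the price of adaptation

**Scales of bodies.** Theorem 3.1 supplies the benchmark.

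**Definition 4.1.** The *price of adaptation* over a nonempty $\mathcal K\subset\mathcal K(\lambda)$ is

$$P_\varepsilon(\mathcal K)=\inf_{\tilde f}\sup_{K\in\mathcal K}\sup_{f\in\mathcal A_K}\frac{\|\tilde f-f(0)\|_p^2}{\|\xi\|_p^2\,\varepsilon^2S_K}.$$

All the classes lie in $\mathcal A_{\lambda\mathbf B}$, and $S_K\ge S_{\mathbf B}$. The filter for the outer ball therefore gives

$$P_\varepsilon(\mathcal K)\le(1+o(1))\lambda^d. \tag{4.1}$$

In particular, no factor $\log S$ arises, and the price reflects only the dimension and the geometry. Two subscales are of special interest:

- The *parametric* scale $\mathcal K^{\rm lin}(\lambda)$ consists of the linear images of the $\ell_r$-ball that lie in $\mathcal K(\lambda)$. We consider it only when it is nonempty.
- The *nearly spherical* scale $\mathcal K^\circ(\lambda)$ consists of the convex $K\in\mathcal K(\lambda)$ with $\mu(K)\le(1+1/d)\mu(\mathbf B)$.

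**Subadditive weights.** In fixed dimension, large doubling constants occur once homogeneity is dropped. Subadditive weights are those of Beurling's theory of smooth functions; see Björck [2]. For $0<\beta<1$, let $\Omega_\beta$ consist of all even, continuous, subadditive functions $\omega$ on $\mathbb R^d$ such that

$$\omega(t)\ge\log(1+|t|_\infty),\qquad \omega\le1\text{ on }[-1,1]^d,\qquad \mu\{\omega\le s\}\le(1+s)^de^{s^\beta}\quad(s\ge0). \tag{4.2}$$

Put $\mathcal A_\omega=\{f:|\hat f|\le e^{-\omega}\}$. For fixed $d$, fixed $\eta>0$ and $M=(1+\eta)L$,

$$\int_{\{\omega>M\}}e^{-\omega}d\mu\le\int_M^\infty(1+s)^de^{s^\beta-s}ds=o(\varepsilon). \tag{4.3}$$

The filter $\mathbf 1\{\omega\le M\}$, with $\eta$ arbitrarily small, then shows that

$$\sup_{\omega\in\Omega_\beta}\mathcal R_\varepsilon(\mathcal A_\omega)\le\varepsilon^2\exp\{(1+o(1))L^\beta\}. \tag{4.4}$$

## 5 An adaptive procedure for arbitrary spectra

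Given a mesh $h>0$, attach to each $k\in\mathbb Z^d$ the cell $hk+h[-\frac12,\frac12)^d$. For $A\subset\mathbb Z^d$, let $[A]$ be the union of its cells.

**Theorem 5.1.** *For all $d\ge1$ and $\varepsilon,h>0$ there is an estimator $f^*$ with the following property. For all $p\ge1$, all $f$, all $R\ge2$ and all nonempty $A\subset\mathbb Z^d\cap[-R,R]^d$,*

$$\|f^*-f(0)\|_p\le\sqrt2\int_{[A]^c}|\hat f|\,d\mu+C_p\,\varepsilon\,\mu([A+A])^{1/2}\,\big(d\log(2dR)\big)^2, \tag{5.1}$$

*where $C_p$ depends only on $p$.*

**Theorem 5.2.** *Under (2.2), for all $\varepsilon\le\varepsilon_0(p,r,c_0)$,*

$$\text{(a)}\quad P_\varepsilon(\mathcal K(\lambda))\le C\,2^{d/\bar r}(d\log d)^4,\qquad\qquad\text{(b)}\quad P_\varepsilon(\mathcal K^{\rm lin}(\lambda))\le C\,d^2\log d .$$

We first describe how filters are combined and then construct them. No claim of computational efficiency is made.

**Combining the filters.** We use the spectral majorant $w\vee w'=w+w'-ww'$ of [15], inside an inf-sup rule of the kind found in [11]. For a countable family of filters with thresholds $\Lambda(w)\ge0$, set

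$$f^*=\inf_w\sup_{w'}\big\{Y(w\vee w')+\varepsilon\Lambda(w)-\varepsilon\Lambda(w')\big\}. \tag{5.2}$$

**Lemma 5.1.** *For every member $w_0$ of the family,*

$$|f^*-f(0)|\le\int(1-w_0)|g|\,d\mu+\varepsilon\Big(\Lambda(w_0)+|Z(w_0)|+\sup_w\big\{|Z((1-w_0)w)|-\Lambda(w)\big\}_+\Big).$$

**Proof.** Choosing $w'=w_0$, or $w=w_0$, in (5.2) gives

$$\inf_w\{Y(w\vee w_0)+\varepsilon\Lambda(w)\}-\varepsilon\Lambda(w_0)\ \le\ f^*\ \le\ \sup_w\{Y(w\vee w_0)-\varepsilon\Lambda(w)\}+\varepsilon\Lambda(w_0).$$

The filter $w\vee w_0=w_0+(1-w_0)w$ lies between $w_0$ and $1$, so its bias is at most $\int(1-w_0)|g|\,d\mu$. Its noise is $\varepsilon Z(w_0)+\varepsilon Z((1-w_0)w)$. $\square$

**Filters of minimal energy.** For a finitely supported probability $\nu$ on $\mathbb Z^d$, put $\check\nu(k)=\nu(-k)$ and $\hat\nu(z)=\sum_k\nu(k)e^{ik\cdot z}$. Its *additive energy* is

$$\mathcal E(\nu)=\sum_k(\nu*\nu)(k)^2=\int_{\mathbb T^d}|\hat\nu|^4,$$

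where the torus carries its Haar probability.

For each finite nonempty $A$, fix a minimizer $\nu_A$ of $\mathcal E$ among probabilities on $A$. By the Cauchy–Schwarz inequality, $\mathcal E(\nu_A)\ge1/\#(A+A)$. Let $T_A$ be the power of two with $1\le T_A\mathcal E(\nu_A)<2$. Then

$$1\le T_A\le2\,\#(A+A). \tag{5.3}$$

Define the filter $w_A$ to have, on the cell $k$, the value

$$w_A(k)=\min\{1,\ T_A\,(\nu_A*\nu_A*\check\nu_A)(k)\}.$$

For $k\in A$, the derivative of $\mathcal E((1-s)\nu_A+s\delta_k)$ at $s=0$ equals $4\{(\nu_A*\nu_A*\check\nu_A)(k)-\mathcal E(\nu_A)\}$. Minimality makes it nonnegative. Therefore

$$w_A=1\quad\text{on }[A]. \tag{5.4}$$

Let $R_A$ be the smallest of the numbers $2,4,8,\dots$ with $A\subset[-R_A,R_A]^d$. Write $\ell(R)=d\log(2dR)$, and let $v=(h/2\pi)^d$ be the measure of a cell.

The next lemma shows that these filters, although very numerous, collect little noise. Its entropy estimate is Maurey's empirical method, used as in Rudelson and Vershynin [16]. Random sampling has also been applied to sets with small sumset by Croot and Sisask [6] and by Alon and Pham [1].

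**Lemma 5.2.** *There is an absolute constant $C_1$ such that, for every filter $w_0$ and all $R,T$,*

$$\mathbf E\max_{A:\ R_A=R,\ T_A=T}|Z((1-w_0)w_A)|\le C_1\sqrt{vT}\,\ell(R)^2 .$$

*Each variable under the maximum has variance at most $2vT$.*

**Proof.** Constants in this proof are absolute, and $\ell=\ell(R)$. By Parseval's identity,

$$\sum_kw_A(k)^2\le T^2\int|\hat\nu_A|^6\le T^2\mathcal E(\nu_A)\le2T,$$

which gives the variance bound.

For complex $a,b$ one has $\big||a|^2a-|b|^2b\big|\le\frac32(|a|^2+|b|^2)|a-b|$. Truncation at $1$ is a contraction, so

$$\Big(\sum_k(w_A-w_{A'})(k)^2\Big)^{1/2}\le\tfrac32T\big(\mathcal E(\nu_A)^{1/2}+\mathcal E(\nu_{A'})^{1/2}\big)\|\hat\nu_A-\hat\nu_{A'}\|_\infty\le3\sqrt{2T}\,\|\hat\nu_A-\hat\nu_{A'}\|_\infty. \tag{5.5}$$

Multiplication by $1-w_0$ can only decrease $\mathbf L_2$ distances.

The lattice cube $\mathbb Z^d\cap[-R,R]^d$ has $Q=(2R+1)^d\le e^{2\ell}$ points. Let $H(\delta)$ be the metric entropy, in the supremum norm, of the transforms of all probabilities on this cube.

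By Bernstein's inequality, the supremum of a trigonometric polynomial of degree at most $R$ in each variable is at most twice its maximum on a fixed grid of $(CdR)^d$ points. Draw $\lceil C\ell/\delta^2\rceil$ independent points from $\nu$. By Hoeffding's inequality on the grid, the transform of their empirical measure is, with positive probability, uniformly within $\delta$ of $\hat\nu$. Counting empirical measures gives

$$H(\delta)\le C\ell^2/\delta^2,\qquad 0<\delta\le2 .$$

A volume comparison in $\ell_1^Q$ also gives $H(\delta)\le Q\log(1+2/\delta)\le2Q/\delta$. Splitting the integral at $\delta=1/Q$, we obtain $\int_0^2\sqrt{H(\delta)}\,d\delta\le C\ell^2$. Dudley's entropy bound and (5.5) finish the proof. $\square$

**Proof of Theorem 5.1.** Apply (5.2) to the family indexed by all finite nonempty $A$, with filters $w_A$ and thresholds

$$\Lambda_A=(C_1+\sqrt2)\sqrt{vT_A}\,\ell(R_A)^2 .$$

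Fix $w_0$. Let $\Delta_{R,T}$ be the positive part of the maximum of $|Z((1-w_0)w_A)|-\Lambda_A$ over the sets with $R_A=R$ and $T_A=T$. Lemma 5.2 and Gaussian concentration give

$$\mathbf P\big(\Delta_{R,T}>y\sqrt{2vT}\big)\le e^{-\ell(R)^4/2}e^{-y^2/2},\qquad y\ge0 .$$

By (5.3), $T$ runs over powers of two not exceeding $e^{C\ell(R)}$. Each doubling of $R$ increases $\ell(R)$ by at least $\log2$. Consequently

$$\sum_{R,T}\|\Delta_{R,T}\|_p\le C_p\sqrt v\sum_R\exp\{C\ell(R)-\ell(R)^4/(2p)\}\le C_p\sqrt v .$$

Now let $A$ be the set in the statement, and take $w_0=w_A$ in Lemma 5.1. The bias is bounded using (5.4). The other terms are bounded using $vT_A\le2\mu([A+A])$ and $R_A\le2R$. $\square$

**Proof of Theorem 5.2.** (a) Choose $h$ so that $h\sqrt d=s_+d^{-1/\bar r}$. This choice does not depend on $K$. Let $A$ index the cells that meet $s_+K$. Then

$$[A+A]\subset s_+K+s_+K+\tfrac32h\sqrt d\,\mathbf B\subset(2+2/d)^{1/\bar r}s_+K .$$

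Hence $\mu([A+A])\le C2^{d/\bar r}S_K$. One can take $R=\lambda d^{1/2+1/\bar r}+1$. The claim follows from (5.1) and (3.2).

(b) Fix $K_0\in\mathcal K^{\rm lin}(\lambda)$. Every member of the scale is $DK_0$ for a matrix $D$ with operator norm at most $\lambda$. Within this set of matrices choose a net of mesh $d^{-1/\bar r}/\lambda$ and cardinality $J\le\exp(Cd^2\log d)$.

Put $a=(1+1/d)^{1/\bar r}$. If $D'$ is a net point nearest to $D$, each of $DK_0$ and $D'K_0$ lies in $a$ times the other. Use (5.2) with the indicators of the sets $U=as_+D'K_0$ and the thresholds $C_2(\mu(U)d^2\log d)^{1/2}$.

One of these sets contains $s_+K$ and has measure at most $CS_K$; take its indicator as $w_0$. All of them have measure at most $C\lambda^dS_K$. The $p$-th moment of the supremum in Lemma 5.1 is thus at most

$$CJ(\lambda^dS_K)^{p/2}\exp(-\tfrac12C_2^2d^2\log d).$$

This is at most $CS_K^{p/2}$ when $C_2$ is large. Lemma 5.1 and (3.2) give the claim. $\square$

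## 6 Lower bounds

Our main lower bound shows that the trivial inequality (4.1) can be an asymptotic equality.

**Theorem 6.1.** *Let $d\to\infty$. The following statements hold uniformly in $\varepsilon\le e^{-d^3}$.*

*(a) For fixed $r>0$ and $1<\lambda<\sqrt{9/8}$,*

$$P_\varepsilon(\mathcal K^\circ(\lambda))=(1+o(1))\lambda^d,\qquad P_\varepsilon(\mathcal K(\lambda))=(1+o(1))\lambda^d .$$

*(b) For fixed $0<r<1$ and $\lambda\ge2^{1/r}$,*

$$2^{d(1/r-1)-o(d)}\le P_\varepsilon(\mathcal K(\lambda))\le2^{d/r+o(d)} .$$

The second theorem shows that the sumset in (5.1) gives the correct exponent. It should be compared with (4.4).

**Theorem 6.2.** *For fixed $d\ge1$ and $0<\beta<1$, as $\varepsilon\to0$,*

$$\mathcal R_\varepsilon\Big(\bigcup_{\omega\in\Omega_\beta}\mathcal A_\omega\Big)=\varepsilon^2\exp\{(2^\beta+o(1))L^\beta\}.$$

Both proofs start from an observation used in [4, 5]: a signal on about $\sqrt N$ random cells out of $N$ can imitate a signal spread over all of them. For Theorem 6.1 we repeat this thinning at successive scales. This produces finitely many stages of a random Cantor set of about half the dimension, the critical dimension for two independent copies to meet (cf. Hawkes [9]). We then show that its hull is small.

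**A random Cantor set on the sphere.** Fix $q\in(0,1)$ and an integer $m\ge1$, and put $c=\sqrt{1-q^2}$. Constants may now also depend on $q$ and $m$. Let $\sigma$ be the uniform probability on the unit sphere, and let $\langle\cdot,\cdot\rangle$ be the scalar product of $\mathbf L_2(\sigma)$.

For $1\le j\le m$, let $\rho_j$ be the probability that a given coordinate of a uniform unit vector in $\mathbb R^{d-j+1}$ has modulus in $[c,c+1/d]$. The density of that coordinate is of order $\sqrt d\,(1-y^2)^{(d-j-2)/2}$, so $\rho_j\asymp d^{-1/2}q^d$. Set

$$n=\lceil d\,q^{-d/2}\rceil,\qquad\text{so that}\qquad n^2\rho_j\asymp d^{3/2}. \tag{6.1}$$

Take the rooted tree of depth $m$ in which every inner vertex has $n$ children, and write $|v|$ for the depth of a vertex $v$. Each vertex carries a subspace $E_v$, the orthogonal projector $\Pi_v$ onto it, and a subset $C_v$ of the sphere. The root carries $\mathbb R^d$ and the whole sphere.

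Given the first $j-1$ generations, draw independently, for each $v$ of depth $j$ with parent $u$, a uniform unit vector $e_v\in E_u$. Put

$$E_v=E_u\cap e_v^\perp,\qquad C_v=\Big\{y\in C_u:\ c\le\frac{|e_v\cdot y|}{|\Pi_uy|}\le c+\frac1d\Big\},\qquad F=\bigcup_{|v|=m}C_v .$$

These sets are symmetric. For $y\in C_v$ with $|v|=j\ge1$, induction gives

$$|\Pi_vy|\le q^j,\qquad|e_v\cdot y|\le(c+1/d)\,q^{j-1}. \tag{6.2}$$

Membership of a unit vector $y$ in $C_u$ depends only on $y-\Pi_uy$. Under $\sigma$, the direction of $\Pi_uy$ is uniform and independent of that component. Hence $\sigma(C_v)=\rho_1\cdots\rho_j$. Also, a fixed $y\in C_u$ belongs to $C_v$ with conditional probability $\rho_j$.

Thus $\chi_v=\mathbf 1_{C_v}/(\rho_1\cdots\rho_j)$ is a probability density with conditional mean $\chi_u$. The densities

$$N_j=n^{-j}\sum_{|v|=j}\chi_v,\qquad N_0=1,$$

form a martingale.

**Lemma 6.1.** *There is an event $G$ with $\mathbf P(G)\to1$ such that, uniformly over bounded $\tau\ge0$,*

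$$\mathbf E\big[\mathbf 1_G\mathbf 1_{G'}\exp(\tau\langle N_m,N_m'\rangle)\big]\le e^\tau+o(1).$$

*Primes refer to an independent copy of the construction.*

**Proof.** Let $G_j$ be the event that, for every $u$ with $|u|<j$, no point lies in more than $M$ of the sets attached to the children of $u$. It depends only on the first $j$ generations. Put $G=G_m$.

Choose $\eta\in(0,c)$ with $1-(c-\eta)^2\le q^{3/2}$. Take an $\eta$-net of the unit sphere of $E_u$ with at most $(3/\eta)^d$ points. If the condition fails at $u$, then some net point $z$ satisfies $|e_v\cdot z|\ge c-\eta$ for $M$ children $v$. For one child this has conditional probability at most $q^{3d/4}e^{o(d)}$. Therefore

$$\mathbf P(G^c)\le mn^m(3/\eta)^d\big(nq^{3d/4}e^{o(d)}\big)^M .$$

Since $nq^{3d/4}=q^{d/4}e^{o(d)}$, this tends to zero when $M$ is a sufficiently large constant.

On $G_j$ we have $N_j\le\prod_{i\le j}M/(n\rho_i)$. By (6.1), for large $d$ and $1\le j\le m$,

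$$n^{-j}N_j\le1/d\ \text{ on }G_j,\qquad n^{-j}N_{j-1}\le1/d\ \text{ on }G_{j-1}. \tag{6.3}$$

If $0\le X\le1/d$, then $\mathbf Ee^{\tau X}\le\exp(\varphi(\tau)\mathbf EX)$, where $\varphi(\tau)=\tau e^{\tau/d}$.

Condition on the primed tree and on the first $j-1$ generations of the other tree. The variables $n^{-j}\langle\chi_v,N_j'\rangle$, $|v|=j$, are then independent. On $G'_j$ they lie in $[0,1/d]$, and their means add up to $\langle N_{j-1},N_j'\rangle$. This gives the first inequality in

$$\begin{aligned}
\mathbf E\big[\mathbf 1_{G_j}\mathbf 1_{G_j'}e^{\tau\langle N_j,N_j'\rangle}\big]
&\le\mathbf E\big[\mathbf 1_{G_{j-1}}\mathbf 1_{G_j'}e^{\varphi(\tau)\langle N_{j-1},N_j'\rangle}\big]\\
&\le\mathbf E\big[\mathbf 1_{G_{j-1}}\mathbf 1_{G_{j-1}'}e^{\varphi(\varphi(\tau))\langle N_{j-1},N_{j-1}'\rangle}\big].
\end{aligned}$$

The second inequality follows by exchanging the trees and using the second bound in (6.3).

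Iterate down to $\langle N_0,N_0'\rangle=1$. The $2m$-fold iterate of $\varphi$ converges to the identity, uniformly on bounded sets. $\square$

**Lemma 6.2.** *Fix $\lambda>1$. Suppose that, for every realization of $F$, the scale $\mathcal K\subset\mathcal K(\lambda)$ contains a body $K\supset\lambda F$. Then, as $d\to\infty$, uniformly in $L\ge d^3$,*

$$\mathcal R_\varepsilon\Big(\bigcup_{K\in\mathcal K}\mathcal A_K\Big)\ge(1-o(1))\,\|\xi\|_p^2\,\varepsilon^2S_{\lambda\mathbf B}.$$

**Proof.** Let $U=s_-\lambda\mathbf B$. For $|\theta|\le\theta_0$ put

$$\bar g_\theta=\theta\varepsilon\,\mu(U)^{-1/2}\mathbf 1_U,\qquad g_\theta(t)=\bar g_\theta(t)\,N_m(t/|t|).$$

The function $g_\theta$ is even. It is supported in $s_-K$, because $K$ is star-shaped and contains $\lambda F$. Since $N_m\le e^{Cd}$, (3.1) gives $|g_\theta|\le\varepsilon e^{\sqrt L}$ for large $d$. The corresponding $f_\theta$ therefore belongs to $\mathcal A_K$. Moreover, $f_\theta(0)=\theta\varepsilon\mu(U)^{1/2}$ for every realization.

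Let $\mathbf Q_\theta$ be the law of the observation under $g_\theta$, averaged over the tree conditioned on $G$. Let $\bar{\mathbf P}_\theta$ be its law under $\bar g_\theta$. The Gaussian likelihood formula gives

$$\int\Big(\frac{d\mathbf Q_\theta}{d\bar{\mathbf P}_\theta}\Big)^2d\bar{\mathbf P}_\theta=\mathbf E\big[\exp\{\theta^2(\langle N_m,N_m'\rangle-1)\}\,\big|\,G\cap G'\big].$$

By Lemma 6.1 this is at most $1+o(1)$. Hence the total variation distance between $\mathbf Q_\theta$ and $\bar{\mathbf P}_\theta$ tends to zero, uniformly in $|\theta|\le\theta_0$.

Given an estimator $\tilde f$, put $\tilde\theta=\tilde f/(\varepsilon\mu(U)^{1/2})$. Its risks for the bounded loss $\min(|\tilde\theta-\theta|,a)^p$ under the two laws differ by $o(1)$. The family $\bar{\mathbf P}_\theta$ has a sufficient statistic with law $\mathcal N(\theta,1)$. Apply (3.3) and (3.1). $\square$

**The convex hull.** We now bound the support function $H_F(u)=\max_{y\in F}u\cdot y$. There is one constraint for each generation, as in the ground state calculation for Derrida's generalized random energy model [7]. Put

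$$\gamma=\frac{(1-q)\sqrt{1+q}}{1-q^{3/2}}\,(1-q^{3m/2})+q^{3m/2}.$$

Letting $m\to\infty$ and then $q\to1$ gives $\gamma\to\sqrt{8/9}$.

**Lemma 6.3.** *If $\gamma\ge1/\sqrt2$, then every realization satisfies $\int H_F^d\,d\sigma\le Cd^{3m/2}\gamma^d$.*

**Proof.** Define

$$b_j=\sqrt{1+q}\;q^{(j-1)/2},\quad z_j^*=(1-q)q^{j-1}\quad(1\le j\le m),\qquad b_{m+1}=q^{m/2},\quad z_{m+1}^*=q^m .$$

The $b_j$ decrease and $b_1\le2\gamma$. Furthermore, $\sum_{i>j}z_i^*=q^j$ for $0\le j\le m$, and $\sum_jb_jz_j^*=\gamma$.

Fix a unit vector $u$ and a branch $v_1,\dots,v_m$. Put $z_j=(e_{v_j}\cdot u)^2$ for $j\le m$, and $z_{m+1}=|\Pi_{v_m}u|^2$. For $y\in C_{v_m}$, (6.2) and the Cauchy–Schwarz inequality give

$$u\cdot y\le\Big(1+\frac1{cd}\Big)\sum_jb_j\sqrt{z_j^*z_j}\le\Big(1+\frac1{cd}\Big)\Big(\gamma\sum_jb_jz_j\Big)^{1/2}.$$

Let $\zeta=\min_vq^{-|v|}|\Pi_vu|^2$, the minimum being over all vertices. The root shows that $\zeta\le1$. Summation by parts yields

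$$\sum_jb_jz_j=b_1-\sum_{j=1}^m(b_j-b_{j+1})|\Pi_{v_j}u|^2\le b_1-\zeta(b_1-\gamma)\le\gamma(2-\zeta)\le\gamma/\zeta .$$

Thus $H_F(u)\le(1+1/(cd))\gamma\zeta^{-1/2}$. Put $s=d-m-1$. Since $0\le H_F\le1$,

$$H_F(u)^d\le H_F(u)^s\le C\gamma^d\sum_vq^{|v|s/2}\,|\Pi_vu|^{-s}.$$

For $|v|=j\ge1$, the variable $|\Pi_vu|^2$ has under $\sigma$ the beta distribution with parameters $(d-j)/2$ and $j/2$. In terms of Euler's beta function,

$$\int|\Pi_vu|^{-s}d\sigma(u)=\frac{\mathrm{Beta}\big(\frac{m+1-j}2,\frac j2\big)}{\mathrm{Beta}\big(\frac{d-j}2,\frac j2\big)}\le Cd^{j/2}.$$

There are $n^j$ vertices of depth $j$, and $n^jq^{js/2}\le Cd^j$. Summing over $j$ proves the lemma. $\square$

**Proof of Theorem 6.1.** (a) Choose $q,m$ with $1/\sqrt2\le\gamma<1/\lambda$. Let $K$ be the convex hull of $\mathbf B\cup\lambda F$. Its radial function is at most its support function, which is $\max(1,\lambda H_F)$. By Lemma 6.3,

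$$\frac{\mu(K)}{\mu(\mathbf B)}\le1+Cd^{3m/2}(\lambda\gamma)^d .$$

Hence $K\in\mathcal K^\circ(\lambda)$ for large $d$. Every member of that scale has $S_K\le(1+1/d)\lambda^{-d}S_{\lambda\mathbf B}$. Lemma 6.2 gives $P_\varepsilon(\mathcal K^\circ(\lambda))\ge(1-o(1))\lambda^d$. Together with (4.1), this proves both equalities.

(b) The upper bound is Theorem 5.2(a). For the lower bound it suffices to take $\lambda=2^{1/r}$. Put $\kappa=1/\lambda$, fix $q$, and choose $m$ with $q^{m/2}\le\kappa$. Let $K'$ be the closure of the set of finite sums

$$t=\sum_ia_iy_i,\qquad y_i\in F\cup\kappa\mathbf B,\qquad a_1\ge a_2\ge\dots\ge0,\qquad\sum_ia_i^r\le1 .$$

Then $K=\lambda K'$ belongs to $\mathcal K(\lambda)$ and contains $\lambda F$. We claim that

$$K'\subset\bigcup_v\big\{t\in\mathbf B:\ |\Pi_vt|\le2\kappa q^{(|v|-1)/2}\big\}. \tag{6.4}$$

The right side is closed, so it is enough to check finite sums. If $a_1\le\kappa$, then $|t|\le\kappa^{1-r}=2\kappa$, and the root covers $t$.

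Suppose that $a_1>\kappa$. Since $a_1^r(1-a_1^r)\le1/4$,

$$|t-a_1y_1|\le(1-a_1^r)^{1/r}\le\kappa^2/a_1 .$$

If $y_1\in\kappa\mathbf B$, then again $|t|\le2\kappa$. Otherwise choose $j\in\{0,\dots,m\}$ with $\kappa\le a_1q^{j/2}<\kappa q^{-1/2}$, and a vertex $v$ of depth $j$ with $y_1\in C_v$. By (6.2),

$$|\Pi_vt|\le a_1q^j+\kappa^2/a_1\le2\kappa q^{(j-1)/2}.$$

This proves (6.4).

A set of depth $j$ in (6.4) lies in the product of a $j$-dimensional unit ball and a $(d-j)$-dimensional ball of radius $2\kappa q^{(j-1)/2}$. Its volume relative to $\mathbf B$ is at most $Cd^{j/2}(2\kappa q^{(j-1)/2})^d$. Summing over the vertices gives

$$\frac{S_K}{S_{\lambda\mathbf B}}=\frac{\mu(K')}{\mu(\mathbf B)}\le Cd^{3m/2}\Big(\frac{2\kappa}{\sqrt q}\Big)^d .$$

Lemma 6.2, applied to the scale formed by these bodies, yields

$$P_\varepsilon(\mathcal K(\lambda))\ge C^{-1}d^{-3m/2}\big(\sqrt q\;2^{1/r-1}\big)^d .$$

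Finally, $q$ can be taken arbitrarily close to $1$. $\square$

**Proof of Theorem 6.2.** For the upper bound, use Theorem 5.1 with $h=1$. Let $M=(1+\eta)L$, and let $A$ index the cells that meet $\{\omega\le M\}$. By subadditivity and (4.2), $[A+A]\subset\{\omega\le2M+3\}$, and one can take $R=e^M$. By (4.3) and (5.1), the squared error is at most $\varepsilon^2L^{O(1)}\exp\{(2M+3)^\beta\}$. Here $\eta>0$ is arbitrary.

For the lower bound, let $R$ be the largest integer with $N=R^d\le\exp\{(2L)^\beta\}$. Let $J$ be a uniform random subset of $\{1,\dots,R\}^d$ of size $k=\lceil\sqrt N\rceil$. Define

$$\omega_J(t)=\min\big\{jL+|t-a_1-\dots-a_j|_\infty:\ j\ge0,\ a_i\in J\cup(-J)\big\}.$$

This function is even, continuous, subadditive, and at most $|t|_\infty$. For large $L$ we have $\log(1+R)\le L$, which implies $\omega_J(t)\ge\log(1+|t|_\infty)$. Moreover,

$$\mu\{\omega_J\le s\}\le\begin{cases}s^d,&s<L,\\ (2k+1)s^d,&L\le s<2L,\\ Ns^d,&s\ge2L.\end{cases}$$

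Since $2^{\beta-1}<1$, we have $2k+1\le\exp(L^\beta)$ for large $L$. Thus $\omega_J\in\Omega_\beta$.

Let $g_J$ equal $\varepsilon/2$ on the open unit cubes centered at the points of $J\cup(-J)$, and zero elsewhere. On these cubes $\omega_J\le L+\frac12$, so the corresponding $f_J$ belongs to $\mathcal A_{\omega_J}$. Also $f_J(0)=(2\pi)^{-d}k\varepsilon$.

Let $J'$ be an independent copy of $J$. The likelihood ratio of the mixture with respect to $f=0$ has second moment at most

$$\mathbf E\exp\Big\{\frac{\#(J\cap J')}{4\pi}\Big\}\le\exp\Big\{\frac{k^2}N\big(e^{1/(4\pi)}-1\big)\Big\}\le2 .$$

The first inequality is Hoeffding's comparison of sampling with and without replacement. The two laws are therefore within $1/2$ in total variation. Under one of them, any estimator errs by at least $(2\pi)^{-d}k\varepsilon/2$ with probability at least $1/4$. Since $k^2=\exp\{(2^\beta+o(1))L^\beta\}$, the theorem follows. $\square$

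**Remark 6.1.** Take $r=2$, so that $\mathcal A_{\mathbf B}$ is one of the classes of [15], and take $\lambda=1.06$. By (3.1), the factor $(p+2(d-1))\log S_K$ is at most $Cd^2\log L$. Theorem 6.1(a) shows that, for large $d$, the true price over $\mathcal K^\circ(\lambda)$ is exponentially larger throughout the range

$$d^3\le\log(1/\varepsilon)\le\exp(1.05^d).$$

This is consistent with asymptotics in fixed dimension. It means that, for convex spectra, a bound of the form proposed in [15] cannot take effect until $1/\varepsilon$ is triply exponential in $d$.
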